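\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\R{{\mathbb R}}
\def\noi{\noindent}
\def\cav{\operatorname{cav}}
\def\Cav{\operatorname{Cav}}
\def\Vex{\operatorname{Vex}}
\newcommand{\head}[1]{\vspace{2mm}\noi{\bf #1}\ }
\newcommand{\eop}{\hfill$\Box$}
\title{Games of Incomplete Information, Weighted Initial Stages and Imperfect Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} Take a two-person undiscounted repeated game with incomplete information on one side, give separate weights to finitely many initial stages, and let the players observe signals in place of moves. For which signals must there be an equilibrium? We give the complete answer when the sets of states, moves and signals are finite and the signals depend on the moves but not on the state. An equilibrium exists for all state spaces, priors, payoffs and weights if and only if either the informed player can always tell what her opponent has inferred about her move, or her signals say nothing about his moves. Under any other such monitoring, some zero-sum game with a single weighted stage has no $\epsilon$-equilibrium for small $\epsilon$. This disproves a conjecture of Simon, Spie\.z and Toru\'nczyk. The existence part comes from Nash's theorem, applied to a finite game in which the informed player announces how she will play. It also proves the known existence theorem for the undiscounted games without any theorem of Borsuk-Ulam type.

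\vspace{5mm}
{\bf Key words:} Repeated games and game trees, Neyman games, imperfect monitoring, signalling games, maxmin and minmax

\newpage

\section{Introduction}

Nature draws a state $k$ from a finite set and reveals it to Player One only. She and Player Two then play a bimatrix game $(A^k,B^k)$ infinitely often. With long-run averages as payoffs, this is the game of Aumann and Maschler (1995). It has an equilibrium, as was shown by Sorin (1983) for two states and by Simon, Spie\.z and Toru\'nczyk (1995) in general. A.~Neyman asked what happens if each payoff is a weighted sum of the long-run average and the payoffs of finitely many initial stages. Simon, Spie\.z and Toru\'nczyk (2018) called these {\em Neyman games} and proved that they too have equilibria, provided the moves are observed. They conjectured that this proviso can be dropped whenever Player One is able to send distinct non-revealing signals.

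The conjecture is plausible. If the signals depend on the moves but not on the state, then each half of a Neyman game has an equilibrium, whatever the signals are. For the finite half this is due to Nash (1950), and for the undiscounted half to Renault (2000). Nevertheless the conjecture is false. Our main result, Theorem 3, says that a state-independent monitoring guarantees an equilibrium in every Neyman game exactly when at least one of two conditions holds:
\begin{itemize}
\item the monitoring is {\em transparent}: Player One can always work out the likelihood ratios between her moves that follow from what Player Two has just done and seen;
\item Player One is {\em blind}: the distribution of her signal does not depend on his move.
\end{itemize}
In these cases there is an exact equilibrium. In all other cases there is a zero-sum Neyman game, with only the first stage weighted, that has no $\epsilon$-equilibrium for small $\epsilon$. These cases include a deterministic public signal with two moves for each player, and also monitoring arbitrarily close to the perfect one.

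How can one stage do such damage? In the undiscounted game Player One can take as long as she likes to send a message, so she can be nearly sure what Player Two believes. A heavy weight on the first stage makes her use her information at once. If the monitoring is not transparent, Player Two then holds a belief which she does not know. If she is not blind, he cannot use that belief without disclosing it, and each player wants the other to disclose first. Sorin and Zamir (1985) showed by an example that such a situation, when given at the outset, can destroy the value. Here it has to arise from optimal play, with the same matrices at all stages, and under every monitoring that violates both conditions.

The existence part does not follow the earlier route. The proof of Simon, Spie\.z and Toru\'nczyk (2018) starts from the equilibria of the undiscounted game, obtained by a theorem of Borsuk-Ulam type. It convexifies their payoffs by jointly controlled lotteries and feeds them into a fixed point argument. Their later paper (2020) replaces convexity by a homological spanning property. With a blind Player One there are no such lotteries, and the continuation game has private information on both sides.

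Instead we replace the whole infinite game by one round of signalling. The idea is easiest to see with observed moves and no weighted stages. Let Player One announce a mixed move $x$ from a fine finite grid, and let her be bound to it. Player Two hears the announcement and replies with a mixed move $y(x)$. This finite game has a Nash equilibrium. If $z_k$ is her payoff in state $k$, then
$$xA^ky(x)\le z_k\qquad\mbox{for all states $k$ and all $x$ in the grid.}$$
Up to the mesh of the grid, this is the condition of Blackwell (1956) for Player Two to be able to hold her down to $z$ in all states simultaneously. So in the repeated game he can enforce the commitment that was assumed in the finite one. He himself needs no enforcement, since he is playing a best reply. Any finite game can be put in front of the announcement, and one application of Nash's theorem then deals with both halves together.

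Several of our tools are borrowed. Passing to the limit in finite signalling games, with extra messages kept in the limit, is an idea of Manelli (1996). Blackwell's strategy was extended to games with signals by Kohlberg (1975); see also Perchet (2011), from whom we take the word ``flag''. Our review strategies are of the kind used by Radner (1985). The negative part uses the formulas of Mertens and Zamir (1980) for the maxmin and the minmax. Among related results, Simon, Spie\.z and Toru\'nczyk (2002) treat undiscounted games with signals, and Neyman (2026) obtains approximate equilibria, robust to changes of the weights, for repeated games with incomplete information on one side.

In the second section we solve the game of announcements. In the third we turn its solutions into equilibria of a game tree followed by a repeated game. In the fourth we prove the characterisation for Neyman games. The fifth contains examples and an application to incomplete information on both sides.

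\section{Announcements}

Throughout, $I$ and $J$ are the finite sets of moves of Players One and Two, and $C$ and $D$ are their finite sets of signals. A {\em monitoring} $q$ assigns to every pair of moves $(i,j)$ a distribution $q(\cdot\,|\,i,j)$ on $C\times D$, with marginals $q^1$ and $q^2$. After each stage a pair $(c,d)$ is drawn accordingly, Player One is told $c$, and Player Two is told $d$. The players remember their own moves and signals and observe nothing else.

\head{Definition.} Player One is {\em blind} if $q^1(\cdot\,|\,i,j)$ does not depend on $j$. Player Two is {\em blind} if $q^2(\cdot\,|\,i,j)$ does not depend on $i$.

The {\em flag} of a mixed move $x\in\Delta(I)$ is what Player Two could learn about it by sampling:
$$\varphi(x)=\Big(\sum_i x_i\,q^2(d\,|\,i,j)\Big)_{j\in J,\,d\in D}.$$
Let $\Phi=\varphi(\Delta(I))$ be the set of flags. By the error bound of Hoffman (1952) for linear inequalities, there is a constant $H$ such that
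\begin{equation}\label{hof}
{\rm dist}\big(x,\varphi^{-1}(f)\big)\le H\,\|\varphi(x)-f\|\qquad\mbox{for all } x\in\Delta(I),\ f\in\Phi .
\end{equation}

We describe abstractly what happens before the announcement.

\head{Definition.} A {\em prelude} consists of
\begin{itemize}
\item non-empty polytopes $\Sigma_1,\Sigma_2$ of strategies, and payoffs $g^1,g^2:\Sigma_1\times\Sigma_2\to\R$ which are affine in each variable;
\item finite sets $\Theta$ and $L$ of {\em types} of the two players, with non-negative affine functions $\sigma\mapsto\sigma(\theta)$ on $\Sigma_1$ and $\tau\mapsto\tau(\ell)$ on $\Sigma_2$, for $\theta\in\Theta$ and $\ell\in L$;
\item $I\times J$ matrices $A^{\theta\ell}$ and $B^{\theta\ell}$, for $\theta\in\Theta$ and $\ell\in L$.
\end{itemize}
In a game tree, $\sigma(\theta)$ will be the probability that Player One makes all her moves leading to $\theta$, and the probabilities of Nature's moves will be absorbed in the matrices.

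For $\tau\in\Sigma_2$, $x\in\Delta(I)$ and $y=(y_\ell)\in\Delta(J)^L$ put
$$a^\theta_\tau(x,y)=\sum_{\ell}\tau(\ell)\,xA^{\theta\ell}y_\ell .$$
Given $\tau$ and $z\in\R^\Theta$, we say that $y$ {\em answers} the flag $f$ if $a^\theta_\tau(x,y)\le z_\theta$ for all $\theta\in\Theta$ and all $x\in\varphi^{-1}(f)$.

\head{Definition.} A {\em plan} for a prelude consists of $\sigma\in\Sigma_1$, $\tau\in\Sigma_2$, $z\in\R^\Theta$, $w\in\R^L$ and a finite set $M$ of messages. Each $m\in M$ carries a flag $f_m$, a reply $y_m=(y_{m\ell})\in\Delta(J)^L$, and for each $\theta$ a weight $\mu_{m\theta}\ge0$ and a mixed move $x_{m\theta}\in\varphi^{-1}(f_m)$. The following are required.
\begin{itemize}
\item[(P1)] $\sum_m\mu_{m\theta}=\sigma(\theta)$ for every $\theta$.
\item[(P2)] $y_m$ answers $f_m$, and $a^\theta_\tau(x_{m\theta},y_m)=z_\theta$ whenever $\mu_{m\theta}>0$.
\item[(P3)] $y_{m\ell}$ maximises $y\mapsto\sum_\theta\mu_{m\theta}\,x_{m\theta}B^{\theta\ell}y$ on $\Delta(J)$. If $w_{m\ell}$ denotes the maximum, then $w_\ell=\sum_m w_{m\ell}$.
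\item[(P4)] $\sigma$ maximises $\sigma'\mapsto g^1(\sigma',\tau)+\sum_\theta\sigma'(\theta)z_\theta$ on $\Sigma_1$, and $\tau$ maximises $\tau'\mapsto g^2(\sigma,\tau')+\sum_\ell\tau'(\ell)w_\ell$ on $\Sigma_2$.
\item[(P5)] Every flag has an answer.
\end{itemize}
In (P4) the continuation payoffs $z$ and $w$ stay fixed when a player changes strategy. This is the myopic equilibrium condition of Simon, Spie\.z and Toru\'nczyk (2018).

\head{Theorem 1.} For every monitoring, every prelude has a plan. If $\Phi$ is a single point, there is a plan with a single message.

\head{Proof:} a) Let $F\subset\Phi$ be finite and non-empty, and consider the following game. Player One chooses $\sigma\in\Sigma_1$ and, for $f\in F$ and $\theta\in\Theta$, a vector $X_{f\theta}$ in the cone generated by $\varphi^{-1}(f)$, subject to $\sum_f\|X_{f\theta}\|_1=\sigma(\theta)$. Player Two chooses $\tau\in\Sigma_2$ and, for $f\in F$ and $\ell\in L$, a vector $Y_{f\ell}\in\R^J_+$ with $\|Y_{f\ell}\|_1=\tau(\ell)$. The payoffs are
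$$g^1(\sigma,\tau)+\sum_{f,\theta,\ell}X_{f\theta}A^{\theta\ell}Y_{f\ell}\qquad\mbox{and}\qquad g^2(\sigma,\tau)+\sum_{f,\theta,\ell}X_{f\theta}B^{\theta\ell}Y_{f\ell}.$$
The strategy sets are polytopes and the payoffs are affine in each strategy. So there is an equilibrium, by Nash's theorem applied to the vertices.

Write it as $X_{f\theta}=\mu_{f\theta}x_{f\theta}$ with $x_{f\theta}\in\varphi^{-1}(f)$, and $Y_{f\ell}=\tau(\ell)y_{f\ell}$ with $y_{f\ell}\in\Delta(J)$. If $\tau(\ell)=0$, choose $y_{f\ell}$ to be a maximiser as in (P3). Take $M=F$, define $w$ as in (P3), and put
$$z_\theta=\max\{a^\theta_\tau(x,y_f)\ |\ f\in F,\ x\in\varphi^{-1}(f)\}.$$
The most Player One can get with first component $\sigma'$ is $g^1(\sigma',\tau)+\sum_\theta\sigma'(\theta)z_\theta$, and she gets it only by putting all weight on maximisers in the definition of $z$. The most Player Two can get with first component $\tau'$ is $g^2(\sigma,\tau')+\sum_\ell\tau'(\ell)w_\ell$, and he gets it only by using maximisers as in (P3) wherever $\tau'(\ell)>0$. Hence (P1)--(P4) hold, and every flag in $F$ has an answer.

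b) Next we bound the number of messages. The vectors $\big((\mu_{m\theta})_\theta,(w_{m\ell})_\ell\big)$, $m\in M$, lie in a space of dimension $N=|\Theta|+|L|$. By Carath\'eodory's theorem for cones, their sum is a non-negative combination of at most $N$ of them. Keep only these messages, and multiply the weights $\mu_{m\theta}$ of each by its coefficient. This multiplies $w_{m\ell}$ by the same coefficient, so (P1)--(P4) hold with the same $\sigma,\tau,z,w$. After adding messages with zero weights we may assume $M=\{1,\dots,N\}$.

c) Do this for an increasing sequence of sets $F$ whose union is dense in $\Phi$. All the data are bounded, so we may pass to a convergent subsequence. By (\ref{hof}), if $f^n\to f$ in $\Phi$ then every point of $\varphi^{-1}(f)$ is a limit of points of $\varphi^{-1}(f^n)$. Therefore ``$y$ answers $f$'' is a closed condition on $(y,f,\tau,z)$. It follows that (P1)--(P4) hold in the limit. So does (P5), since every flag is a limit of flags from the sets $F$, and their answers have a cluster point.

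If $\Phi$ is a point, step a) with $F=\Phi$ already gives the plan.\eop

\head{Remark 1.} Let the moves be observed, so that a flag determines the mixed move. Let $\Sigma_1,\Sigma_2$ and $L$ be singletons, let $\Theta$ be the set of states, let $\sigma(k)$ be the prior probability of $k$, and let $\tau(\ell)=1$. Then a plan is an equilibrium joint plan of Aumann and Maschler (1995). Indeed (P2) is the incentive condition for the signal. By (P3), Player Two gets at least his minmax level in the average game at each posterior. By (P5), applied to an optimal strategy of the matrix game $\sum_k p_kA^k$, the value of that game is at most $p\cdot z$ for every distribution $p$. So Theorem 1 yields the equilibrium existence theorem of Simon, Spie\.z and Toru\'nczyk (1995).

\section{Game Trees Followed by Repeated Games}

Consider a finite game tree for two players and Nature, with set of end points $E$. What the players know at the end is given by partitions $\Theta$ and $L$ of $E$. We assume perfect recall up to and including the end: all paths to one information set of a player, or to one member of that player's partition of $E$, contain the same sequence of that player's information sets and moves.

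To each $e\in E$ are attached numbers $g^1(e),g^2(e)$ and $I\times J$ matrices $A^e,B^e$. In the {\em composite game} the tree is played first. If it ends at $e$, the game $(A^e,B^e)$ is then repeated for ever under the monitoring $q$. Put
$$\gamma^1_T={\bf E}\Big[g^1(e)+\frac1T\sum_{t=1}^TA^e(i_t,j_t)\Big],$$
and define $\gamma^2_T$ likewise from $g^2$ and $B$. By Kuhn (1953) we need not distinguish between mixed and behaviour strategies.

\head{Definition.} A pair of strategies is an {\em $\epsilon$-equilibrium} if, for each player and each deviation of that player, the upper limit as $T\to\infty$ of the gain in his or her $\gamma_T$ is at most $\epsilon$. It is an {\em equilibrium} if it is a $0$-equilibrium and the expected average payoffs converge, conditionally on each end point that is reached.

\head{Theorem 2.} If $\Theta$ refines $L$, or if Player One is blind, then the composite game has an equilibrium.

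The proof uses two lemmas. The first lets Player Two enforce an announcement through noisy signals, at no cost in the limit. In it we are given finitely many $I\times J$ matrices $A^\theta$ and numbers $z_\theta$, and $y\in\Delta(J)$ answers $f$ if $xA^\theta y\le z_\theta$ for all $\theta$ and all $x\in\varphi^{-1}(f)$.

\head{Lemma 1.} Suppose that every flag has an answer. Let $y_m$ answer $f_m$ for $m$ in a finite set $M$, which is a singleton if $\Phi$ is. Then there are a set of {\em code stages} of density zero, for each $m$ a sequence of moves of Player One at these stages (the {\em code} of $m$), and a strategy of Player Two, with the following properties.
\begin{itemize}
\item[(i)] For every $\theta$ and every strategy of Player One, even one that uses all past moves and signals, the upper limit of the expected average of $A^\theta(i_t,j_t)$ is at most $z_\theta$.
\item[(ii)] If she plays the code of $m$, and at all other stages draws her moves independently from one $x\in\varphi^{-1}(f_m)$, then the expected frequency of each pair $(i,j)$ tends to $x_i\,y_m(j)$.
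\end{itemize}
The code stages and the codes depend only on $M$ and, if $|M|>1$, on a choice of two moves with different flags.

\head{Proof:} a) We use the following theorem of Aumann and Maschler (1995); for random signals see Mertens, Sorin and Zamir (2015), Section V.3. Let $\theta$ be drawn according to $p$ and told to Player One, who also observes all past moves and signals. Then the values $v_N(p)$ of the zero-sum games with $N$-stage average payoff converge, uniformly in $p$, to the least concave majorant of
$$p\mapsto\max_{(x^\theta)}\ \min_y\ \sum_\theta p_\theta\,x^\theta A^\theta y,$$
where the maximum is over families $(x^\theta)$ with a common flag.

As every flag has an answer, this function is at most $p\cdot z$. So $v_N(p)\le p\cdot z+\epsilon_N$ for all $p$, where $\epsilon_N\to0$. Apply the minimax theorem to the $N$-stage game in which Player One also chooses $\theta$ secretly and pays $z_\theta$. It gives Player Two a {\em guarding strategy}, which holds the expected $N$-stage average of every $A^\theta$ to at most $z_\theta+\epsilon_N$.

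b) Divide time into blocks $b=1,2,\dots$. Block $b$ begins with $|M|$ segments of $b$ code stages each, and ends with a {\em main part} of $b^5$ stages. If $|M|>1$, fix $i',i'',j',d'$ with $q^2(d'|i',j')\ne q^2(d'|i'',j')$. The code of $m$ is $i'$ in the $m$th segment of each block and $i''$ in the other segments. Player Two plays $j'$ at the code stages. He reads the message $\hat m$ of the block off the segment in which the frequency of $d'$ is nearest to $q^2(d'|i',j')$. If $|M|=1$, the moves at the code stages are fixed arbitrarily and $\hat m$ is the only message.

Unless he is punishing, he plays the main part of block $b$ as follows. Each stage is, independently and with probability $1/b$, a {\em test stage}. At a test stage he draws his move uniformly, and at any other stage from $y_{\hat m}$. At the end he computes
$$\hat f(j,d)=\frac{|J|}{b^4}\ \#\{\mbox{test stages with move $j$ and signal $d$}\}.$$
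The block {\em fails} if $\|\hat f-f_{\hat m}\|>1/b$. After a failure he punishes in blocks $b+1,\dots,2b$, by playing a guarding strategy in each of their main parts. These blocks do not fail.

Let $\bar x$ be the empirical distribution of Player One's moves in the main part of block $b$, and let $\bar a^\theta$ be the average of $A^\theta(i_t,j_t)$ there. If he is not punishing, then
\begin{equation}\label{est}
{\bf E}\|\hat f-\varphi(\bar x)\|^2=O(b^{-4}),\qquad {\bf E}\,|\bar a^\theta-\bar xA^\theta y_{\hat m}|=O(1/b),
\end{equation}
uniformly in her strategy and in the earlier history. Indeed, each coordinate of $\hat f-\varphi(\bar x)$ is the mean of $b^5$ martingale differences of variance at most $b|J|$. Also $A^\theta(i_t,j_t)-(A^\theta y_{\hat m})_{i_t}$ is a bounded martingale difference plus $O(1/b)$.

c) We prove (i). If such a block does not fail, then by (\ref{hof}) the point $\bar x$ is within $H(1/b+\|\hat f-\varphi(\bar x)\|)$ of a mixed move with flag $f_{\hat m}$, and $y_{\hat m}$ answers this flag. With (\ref{est}), and with a) for the punishment blocks, we get for every block
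$${\bf E}\,\bar a^\theta\le z_\theta+o(1)+O\big({\bf P}(\mbox{block $b$ fails})\big).$$
On every play at most $1+\log_2B$ of the first $B$ blocks fail, and each of the first $B$ blocks takes up a fraction $O(1/B)$ of their total length. So the failures, the code stages and an unfinished last block do not affect the upper limit.

d) We prove (ii). By Hoeffding's inequality, the probability that $\hat m\ne m$ in block $b$ is exponentially small in $b$. We have ${\bf E}\|\varphi(\bar x)-f_m\|^2=O(b^{-5})$. So by (\ref{est}) and Chebyshev's inequality, the probability that $\hat m=m$ and the block fails is $O(b^{-2})$. By the Borel-Cantelli lemma, almost surely all sufficiently late blocks have $\hat m=m$ and no punishment. In their main parts the players draw independently from $x$ and from a distribution that tends to $y_m$.\eop

Now let a prelude be given, and suppose that each type $\theta$ and each type $\ell$ has a strategy in the repeated game. Let $\bar A^{\theta\ell}_T$ and $\bar B^{\theta\ell}_T$ be the expected averages of $A^{\theta\ell}(i_t,j_t)$ and $B^{\theta\ell}(i_t,j_t)$ over $T$ stages when the strategy of $\theta$ meets that of $\ell$.

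\head{Lemma 2.} Take a plan given by Theorem 1. Suppose that Player One is blind, or that there is a surjection $\theta\mapsto\ell(\theta)$ from $\Theta$ to $L$ with $A^{\theta\ell}=0$ for $\ell\ne\ell(\theta)$. Then strategies can be prescribed for all types so that
\begin{align}
\limsup_{T\to\infty}\ \sum_\ell\tau(\ell)\bar A^{\theta\ell}_T&\le z_\theta&&\mbox{whatever strategy $\theta$ uses,}\label{one}\\
\limsup_{T\to\infty}\ \sum_\theta\sigma(\theta)\bar B^{\theta\ell}_T&\le w_\ell&&\mbox{whatever strategy $\ell$ uses,}\label{two}
\end{align}
as long as the opponent's types use the prescribed ones. Under the prescribed strategies, $\bar A^{\theta\ell}_T$ and $\bar B^{\theta\ell}_T$ converge and (\ref{one}) is an equality whenever $\sigma(\theta)>0$, and (\ref{two}) is always an equality.

\head{Proof:} A type $\theta$ with $\sigma(\theta)>0$ draws a message $m$ with probability $\mu_{m\theta}/\sigma(\theta)$. She plays its code, and at all other stages she draws independently from $x_{m\theta}$. The other types of Player One play arbitrarily.

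In the case of the surjection, type $\ell$ uses the strategy of Lemma 1 for the matrices $\tau(\ell)A^{\theta\ell}$ with $\ell(\theta)=\ell$ and for the pairs $(f_m,y_{m\ell})$. The hypotheses of that lemma are supplied by (P2) and (P5), and (i) is (\ref{one}).

If Player One is blind, consider an auxiliary game in which a move of Player Two is a vector $\hat\jmath\in J^L$. If $\hat\jmath$ is constant with value $j$, he receives a signal drawn from $q^2(\cdot\,|\,i,j)$, and otherwise he receives a blank. Two mixed moves of Player One have the same flag in this game exactly when they do in the original one. Apply Lemma 1 to the matrices
$$A^\theta(i,\hat\jmath)=\sum_\ell\tau(\ell)A^{\theta\ell}(i,\hat\jmath_\ell),$$
regarding the elements of $\Delta(J)^L$ as product distributions. In the real game type $\ell$ simulates the resulting strategy. He plays $\hat\jmath_\ell$, and he replaces his signal by a blank unless $\hat\jmath$ is constant.

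Given $(i,\hat\jmath)$, the joint distribution of her signal and his simulated signal does not depend on $\ell$. For constant $\hat\jmath$ this is obvious, and for other $\hat\jmath$ it is her blindness. So, whatever strategy $\theta$ uses, the process $(i_t,\hat\jmath_t)$ has the same law for all $\ell$, and this law is that of a play of the auxiliary game. The sum in (\ref{one}) is therefore the expected average of $A^\theta(i_t,\hat\jmath_t)$, and (i) gives (\ref{one}).

In both cases (ii) gives the convergence, and with (P2) and (P3) it gives the equalities.

Finally let $\ell$ use any strategy. Given $m$, Player One ignores her signals, and her flag at each stage does not depend on $\theta$. So the law of his moves and signals, given $m$, does not depend on $\theta$. At a stage which is not a code stage, let $y'_m$ be the distribution of his move given $m$. Her move at that stage is drawn afresh, so the stage contributes $\sum_{m,\theta}\mu_{m\theta}\,x_{m\theta}B^{\theta\ell}y'_m$. By (P3) this is at most $w_\ell$, which proves (\ref{two}).\eop

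\head{Proof of Theorem 2:} Let $\Sigma_1,\Sigma_2$ be the sets of mixed strategies in the tree, and let $g^1(\sigma,\tau)$, $g^2(\sigma,\tau)$ be the expectations of $g^1(e)$, $g^2(e)$. By perfect recall, an end point $e\in\theta\cap\ell$ has probability $\sigma(\theta)\tau(\ell)\kappa(e)$. Here $\sigma(\theta)$ and $\tau(\ell)$ are the probabilities that the players make their own moves on the way to $e$, and $\kappa(e)$ is Nature's factor. Put
$$A^{\theta\ell}=\sum_{e\in\theta\cap\ell}\kappa(e)A^e,\qquad B^{\theta\ell}=\sum_{e\in\theta\cap\ell}\kappa(e)B^e.$$
This is a prelude to which Lemma 2 applies. Let the players use the strategies $\sigma,\tau$ of a plan in the tree, and those of Lemma 2 afterwards.

If Player One uses $\sigma'$ in the tree and any strategies afterwards, then
$$\gamma^1_T=g^1(\sigma',\tau)+\sum_\theta\sigma'(\theta)\sum_\ell\tau(\ell)\bar A^{\theta\ell}_T .$$
By (\ref{one}) and (P4), the upper limit is at most $g^1(\sigma,\tau)+\sum_\theta\sigma(\theta)z_\theta$, which is her limit payoff if she does not deviate. The same argument with (\ref{two}) applies to Player Two.\eop

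\section{Games of Incomplete Information on One Side}

A {\em Neyman game} with monitoring $q$ is given by a finite set $K$ of states, a prior $p_0$ of full support, matrices $A^k,B^k$ for $k\in K$, an integer $n$, and for each player non-negative weights on the first $n$ stages and on the long run, with sum one. Only Player One is told the state. With weights $\lambda^1_1,\dots,\lambda^1_n,\lambda^1_\infty$, she evaluates a pair of strategies by
$$\gamma^1_T={\bf E}\Big[\sum_{t=1}^n\lambda^1_tA^k(i_t,j_t)+\frac{\lambda^1_\infty}{T}\sum_{t=1}^TA^k(i_t,j_t)\Big].$$
Player Two uses $B^k$ and his own weights. Equilibria and $\epsilon$-equilibria are defined as in Section 3. In particular, the payoffs of an equilibrium converge in every state. Whether the average includes the first $n$ stages makes no difference in the limit. The game is {\em zero-sum} if $B^k=-A^k$ and the two players have the same weights.

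\head{Definition.} Let $(j,d)$ be a move and a signal of Player Two that can occur together. The {\em inference} $s(j,d)\in\Delta(I)$ is the vector $\big(q^2(d\,|\,i,j)\big)_{i\in I}$ divided by the sum of its coordinates. The monitoring is {\em transparent} if the move and the signal of Player One determine the inference, that is,
$$q(c,d\,|\,i,j)>0\ \mbox{ and }\ q(c,d'\,|\,i,j')>0\qquad\mbox{imply}\qquad s(j,d)=s(j',d').$$

\head{Theorem 3.} For a finite state-independent monitoring $q$ the following are equivalent.
\begin{itemize}
\item[(A)] Every Neyman game with monitoring $q$ has an equilibrium.
\item[(B)] Every zero-sum Neyman game with monitoring $q$ and $n=1$ has an $\epsilon$-equilibrium for every $\epsilon>0$.
\item[(C)] The monitoring is transparent, or Player One is blind.
\end{itemize}

Clearly (A) implies (B).

\head{Proof that (C) implies (A):} If Player One is blind, apply Theorem 2 to the tree of the first $n$ stages.

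Suppose the monitoring is transparent, and let $S$ be the finite set of inferences. Both players know the sequence $h$ of past inferences. The probability of the inference $s$ after the moves $(i,j)$ is a product $s_i\,\psi(s,j)$, where
$$\psi(s,j)=\sum_{d:\ s(j,d)=s}\ \sum_{i'}q^2(d\,|\,i',j).$$
Call a strategy for the first $n$ stages {\em public} if it depends only on $(k,h)$, for Player One, or only on $h$, for Player Two.

a) Public strategies form a prelude. Let $\Sigma_1$ and $\Sigma_2$ be the polytopes of non-negative solutions of
\begin{align*}
\sigma(k,\emptyset)&=1,&\sum_i\sigma(k,h,i)&=\sigma(k,h),&\sigma(k,hs)&=\sum_i\sigma(k,h,i)\,s_i,\\
\tau(\emptyset)&=1,&\sum_j\tau(h,j)&=\tau(h),&\tau(hs)&=\sum_j\tau(h,j)\,\psi(s,j),
\end{align*}
where $h$ runs over the sequences of length less than $n$. A solution defines a public strategy through the ratios $\sigma(k,h,i)/\sigma(k,h)$ or $\tau(h,j)/\tau(h)$, with arbitrary play where the denominator vanishes. Conversely, every public strategy defines a solution. By induction on the length of $h$, the pair $(k,h)$ has probability $p_0(k)\sigma(k,h)\tau(h)$, and together with next moves $(i,j)$ it has probability $p_0(k)\sigma(k,h,i)\tau(h,j)$. So the expected weighted payoffs $g^1,g^2$ of the first $n$ stages are affine in each of $\sigma$ and $\tau$.

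Let $\Theta=K\times S^n$ and $L=S^n$. For $\theta=(k,h)$ put
$$A^{\theta h}=p_0(k)\lambda^1_\infty A^k,\qquad B^{\theta h}=p_0(k)\lambda^2_\infty B^k,$$
and put $A^{\theta\ell}=B^{\theta\ell}=0$ for $\ell\ne h$. Lemma 2 applies to this prelude. Let the players use the public strategies $\sigma,\tau$ of a plan for $n$ stages, and the strategies of Lemma 2 afterwards.

b) A deviation need not be public. Suppose Player One deviates. Define a public strategy $\sigma'$ by the conditional distribution of her next move given $(k,h)$. Given $(k,h)$, the move of Player Two is independent of hers, and the law of the next inference depends only on the two moves. By induction, $\sigma'$ gives the same distribution of $(k,h,i,j)$ at each of the first $n$ stages as the deviation does, and the same distribution on $\Theta$. Given $\theta$, her later play is a mixture of strategies, played against the prescribed strategy of $h$. By (\ref{one}), the upper limit of her payoff is at most $g^1(\sigma',\tau)+\sum_\theta\sigma'(\theta)z_\theta$. By (P4) she does not gain.

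c) Suppose Player Two deviates. Consider a history of his moves and signals, with inferences $h=(s^1,\dots,s^t)$. Its probability in state $k$ is a factor independent of $k$ times
$$\prod_{u=1}^t\ \sum_i{\bf P}\big(i_u=i\,|\,k,s^1,\dots,s^{u-1}\big)\,s^u_i ,$$
where the conditional probabilities are those of her public strategy. So, given $h$, his private history is independent of $k$. Hence, given $h$, his next move is independent of $k$ and of her next move, and he has a public strategy $\tau'$ with the same distributions, as in b). After stage $n$ he uses a mixture of strategies which depends on $h$ but not on $k$. By (\ref{two}), the upper limit of his payoff is at most $g^2(\sigma,\tau')+\sum_h\tau'(h)w_h$. By (P4) he does not gain.\eop

For the converse we need zero-sum undiscounted games in which both players have private information. A point of a finite set is drawn according to $\pi$. It determines a payoff matrix, a type $\theta$ told to Player One, and a type $\ell$ told to Player Two. The matrix game is then repeated under the monitoring $q$. Define the flags of Player Two's mixed moves symmetrically, by means of $q^1$. Let $U(\pi)$ be the value of the one-stage game in which all types of a player must use mixed moves with a common flag.

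We extend all functions of $\pi$ to non-negative measures by positive homogeneity. A {\em splitting by Player One} is a finite decomposition $\pi=\sum_m\pi_m$, where $\pi_m$ is $\pi$ multiplied by a function $\chi_m(\theta)\ge0$ and $\sum_m\chi_m=1$. Let $\Cav V(\pi)$ be the supremum of $\sum_mV(\pi_m)$ over these splittings. Let $\Vex V(\pi)$ be the infimum over the splittings by Player Two, which use functions of $\ell$.

The theorem of Mertens and Zamir (1980), see also Mertens, Sorin and Zamir (2015), Section VI.3, states that the maxmin and the minmax of this game are
$$\underline v=\Cav\Vex U\qquad\mbox{and}\qquad\overline v=\Vex\Cav U .$$
For $\overline v$ this means the following, for every $\eta>0$. Player Two has a strategy which holds the expected $T$-stage average below $\overline v+\eta$ for all large $T$. Against each strategy of his, Player One has a reply which earns at least $\overline v-\eta$ for all large $T$. The statement for $\underline v$ is symmetric. Since expected payoffs are linear in $\pi$, it follows that $\underline v$ and $\overline v$ are Lipschitz functions of $\pi$.

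\head{Lemma 3.} Suppose that Player One is not blind, that her moves $i_0,i_1$ have different flags, and that $0\le\zeta<\zeta'$. Then there are $I\times J$ matrices $A^0,A^1,A^2,A^3$ with the following properties.
\begin{itemize}
\item[(i)] $\sum_{k=0}^3\max_i(A^ky)_i=0$ for every $y\in\Delta(J)$. If $y$ is uniform, the only maximiser is $i_1$ for $k=0$ and $i_0$ for $k=1,2,3$.
\item[(ii)] Let $\pi$ be an information structure on these four states in which Player One knows the state. Suppose Player Two has types $\ell^*$ and $\ell'$ whose beliefs about the state are proportional to $(\zeta,1,1,1)$ and $(\zeta',1,1,1)$. Suppose Player One has a type $\theta^*$ in state $2$ with $\pi(\theta^*,\ell^*)>0$ and $\pi(\theta^*,\ell')>0$. Then $\underline v(\pi)<\overline v(\pi)$.
\end{itemize}

\head{Proof:} a) {\em The matrices.} For some $i$ and $c$, the function $j\mapsto q^1(c\,|\,i,j)$ is not constant. Rescale it affinely to a function $\rho$ on $J$ with minimum $0$ and maximum $1$. Likewise rescale a coordinate of $\varphi$ to a function $\xi$ on $I$ with $\xi(i_0)=0$ and $\xi(i_1)=1$. The means $\rho(y)$ and $\xi(x)$ are determined by the flags of $y$ and $x$.

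Choose $\alpha>0$ with $3\alpha\max(1,\zeta')<1$. Put $\beta_1=(\zeta'+\zeta)/2$ and $\beta_2=(\zeta'-\zeta)/2$, and define $\beta_3$ by
\begin{equation}\label{bal}
\alpha(3\beta_1+2\beta_2+\beta_3)=1 .
\end{equation}
All three numbers are positive. Define vectors $r_0,r_1\in\R^4$, indexed by the states $k=0,1,2,3$, by
$$r_0=(0,\,-3\alpha\beta_1,\,-2\alpha\beta_2,\,-\alpha\beta_3),\qquad r_1=(1,\,-\beta_1,\,-\beta_2,\,-\beta_3).$$
Let $A^k(i_0,j)=\rho(j)\,r_0^k$ and $A^k(i_1,j)=\rho(j)\,r_1^k$. Let all entries in the other rows be $-R$, where $R>(2\max|\xi|+1)\max(\|r_0\|_\infty,\|r_1\|_\infty)$. Property (i) follows from $3\alpha<1$ and (\ref{bal}).

b) {\em The function $U$.} In the game defining $U$, all types of Player Two have the same $\rho(y)\in[0,1]$, and all types of Player One have the same $\xi(x)$. Let $\bar\xi$ be the point of $[0,1]$ nearest to $\xi(x)$. If $x$ puts mass $\delta$ outside $\{i_0,i_1\}$, then
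$$|x_{i_1}-\bar\xi|\le\delta\max|\xi|,\qquad|x_{i_0}-(1-\bar\xi)|\le\delta(\max|\xi|+1).$$
By the choice of $R$, no type loses by changing to the mixture $(1-\bar\xi,\bar\xi)$ of $i_0$ and $i_1$. Hence $U$ depends only on the marginal $p\in\R^4_+$ on the states, and it equals
$$u(p)=\min\big(0,\ \max(r_0\cdot p,\ r_1\cdot p)\big).$$
Let $\cav u(p)$ be the supremum of $\sum_mu(p_m)$ over all finite decompositions $p=\sum_mp_m$ in $\R^4_+$. It is positively homogeneous and superadditive. Write $p_\ell$ for the vector of the probabilities $\pi(k,\ell)$.

c) {\em The minmax.} This step follows Sorin and Zamir (1985). Take a splitting by Player Two, given by functions $\chi_m(\ell)$. Player One can split according to the state, so
$$\Cav U(\pi_m)\ge\cav u\Big(\sum_\ell\chi_m(\ell)p_\ell\Big)\ge\sum_\ell\chi_m(\ell)\cav u(p_\ell).$$
Summing over $m$ we obtain
\begin{equation}\label{minmax}
\overline v(\pi)\ge\sum_\ell\cav u(p_\ell).
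\end{equation}

d) {\em Two linear bounds.} With maxima taken coordinatewise, put
\begin{align*}
z&=\max(r_0,3\alpha r_1)=\alpha\,(3,\,-3\beta_1,\,-2\beta_2,\,-\beta_3),\\
z'&=\max(r_0,\alpha r_1)=\alpha\,(1,\,-\beta_1,\,-\beta_2,\,-\beta_3).
\end{align*}
Consider the decompositions
\begin{align*}
(\zeta,1,1,1)&=(\zeta,\ \zeta/\beta_1,\ 0,\ 0)+(0,\ 1-\zeta/\beta_1,\ 1,\ 1),\\
(\zeta',1,1,1)&=(\zeta',1,1,0)+(0,0,0,1).
\end{align*}
Both first summands are orthogonal to $r_1$, so $u$ vanishes on them. On the second summands $u$ equals $3\alpha\zeta-1=z\cdot(\zeta,1,1,1)$ and $-\alpha\beta_3=z'\cdot(\zeta',1,1,1)$ respectively. Thus
\begin{equation}\label{tight}
z\cdot p_{\ell^*}\le\cav u(p_{\ell^*}),\qquad z'\cdot p_{\ell'}\le\cav u(p_{\ell'}).
\end{equation}

We claim that for all $p,p'\in\R^4_+$, with $\eta=\alpha\beta_2\min\big(p(2),p'(2)\big)$,
\begin{equation}\label{key}
\min\big(u(p)+u(p'),\ u(p+p')\big)\le z\cdot p+z'\cdot p'-\eta/3 .
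\end{equation}
In state $2$, $z$ exceeds $3\alpha r_1$ by $\alpha\beta_2$, and $z'$ exceeds $r_0$ by $\alpha\beta_2$. Therefore
$$r_0\cdot p\le z\cdot p,\qquad 3\alpha r_1\cdot p\le z\cdot p-\eta,$$
$$r_0\cdot p'\le z'\cdot p'-\eta,\qquad\alpha r_1\cdot p'\le z'\cdot p'.$$
If $r_0\cdot(p+p')\ge r_1\cdot(p+p')$, then $u(p+p')\le r_0\cdot(p+p')\le z\cdot p+z'\cdot p'-\eta$, and (\ref{key}) holds. Otherwise, because $0<3\alpha<1$,
\begin{align*}
u(p+p')&\le3\alpha r_1\cdot(p+p')\le z\cdot p+3z'\cdot p'-\eta,\\
u(p)+u(p')&\le u(p)\le\max(r_0\cdot p,\ 3\alpha r_1\cdot p)\le z\cdot p .
\end{align*}
Averaging these two lines with weights $1/3$ and $2/3$ gives (\ref{key}).

e) {\em The maxmin.} Take a splitting by Player One, given by functions $\chi_m(\theta)$, and write $p_{m\ell}$ for the vector of the $\pi_m(k,\ell)$. Player Two can split $\pi_m$ by separating all his types, or by separating all of them except that $\ell^*$ and $\ell'$ stay together. By (\ref{key}),
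$$\Vex U(\pi_m)\le\sum_{\ell\ne\ell^*,\ell'}u(p_{m\ell})+z\cdot p_{m\ell^*}+z'\cdot p_{m\ell'}-\frac{\alpha\beta_2}3\min\big(p_{m\ell^*}(2),p_{m\ell'}(2)\big).$$
The last minimum is at least $\chi_m(\theta^*)\,\omega$, where $\omega=\min\big(\pi(\theta^*,\ell^*),\pi(\theta^*,\ell')\big)>0$. Sum over $m$, use (\ref{tight}), and take the supremum over the splittings. With (\ref{minmax}) this gives
$$\underline v(\pi)\le\sum_\ell\cav u(p_\ell)-\frac{\alpha\beta_2\,\omega}3<\overline v(\pi).$$
\eop

\head{Proof that (B) implies (C):} Suppose Player One is not blind and the monitoring is not transparent. Then there are $i_0$, $c_0$ and two pairs $\ell^*=(j^*,d^*)$ and $\ell'=(j',d')$ with different inferences, such that $q(c_0,d^*|i_0,j^*)$ and $q(c_0,d'|i_0,j')$ are positive. Both inferences give positive weight to $i_0$. So for some move $i_1$ the ratios
$$\zeta=\frac{q^2(d^*|i_1,j^*)}{q^2(d^*|i_0,j^*)}\qquad\mbox{and}\qquad\zeta'=\frac{q^2(d'|i_1,j')}{q^2(d'|i_0,j')}$$
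differ, say $\zeta<\zeta'$. They are not both equal to $1$, so $i_0$ and $i_1$ have different flags.

a) Take the four states of Lemma 3, each with probability $(1-\delta)/4$, where $0<\delta<1$. For each $j\in J$ add a state of probability $\delta/|J|$. In its matrix, row $i_0$ has the entry $1-1/|J|$ in column $j$ and $-1/|J|$ in the other columns, and all other rows are zero.

Consider the zero-sum game of one stage on these states, in which Player One knows the state and her moves are unrestricted. By Lemma 3(i), her best payoff against $y$ is
$$\frac{\delta}{|J|}\sum_j\max\Big(0,\ y_j-\frac1{|J|}\Big).$$
So the only optimal strategy of Player Two is the uniform one. Every optimal strategy of Player One is a best reply to it, and hence plays $i_1$ in state $0$ and $i_0$ in states $1,2,3$.

b) Any pair of strategies for the first stage induces a distribution $\pi$ of $(k,i,c,j,d)$. The remaining stages form a game with types $\theta=(k,i,c)$ and $\ell=(j,d)$. Put $G(\pi)=\overline v(\pi)-\underline v(\pi)$. This is a continuous function which does not depend on $\delta$.

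Let $\pi_0$ be the distribution induced by the play found in a) when $\delta$ is replaced by $0$. It satisfies the hypotheses of Lemma 3(ii) with $\theta^*=(2,i_0,c_0)$, so $G(\pi_0)>0$. Every optimal pair of the one-stage game induces a $\pi$ with $\|\pi-\pi_0\|_1\le2\delta$. Fix $\delta$ so small that $G(\pi)>0$ for all such $\pi$.

c) Give the first stage weight $\lambda\in(0,1)$ and the long run weight $1-\lambda$. Suppose this zero-sum Neyman game has an $\epsilon$-equilibrium, whose first stage induces $\pi$. Let $W$ bound the absolute values of all matrix entries. A deviation at the first stage changes the long-run term by at most $2W(1-\lambda)$. So in the one-stage game neither player can gain more than $(\epsilon+2W(1-\lambda))/\lambda$ by deviating from the first-stage strategies.

Now keep the first stage fixed. By the theorem of Mertens and Zamir, for every $\eta>0$ Player One has a deviation which makes the expected average at least $\overline v(\pi)-\eta$ for all large $T$. Player Two has one which makes it at most $\underline v(\pi)+\eta$ for all large $T$. Adding their gains gives $(1-\lambda)G(\pi)\le2\epsilon$.

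If there were $(1-\lambda)^2$-equilibria for a sequence of $\lambda$ tending to $1$, a cluster point of their first-stage strategies would be an optimal pair of the one-stage game with $G(\pi)\le0$. This contradicts b). So for every $\lambda$ close enough to $1$ there is no $(1-\lambda)^2$-equilibrium, and (B) fails. This completes the proof of Theorem 3.\eop

\head{Remarks:} a) The proof of (A) does not use that the first $n$ stages have the same matrices as the long run. The counterexamples do have the same matrices throughout, and they have $|J|+4$ states.

b) Suppose infinitely many stages have positive weights, with a finite sum. Under (C) there is still an $\epsilon$-equilibrium for every $\epsilon>0$, because dropping a tail of the weights changes all payoffs uniformly little. We make no claim about exact equilibria in that case.

c) In the counterexamples the undiscounted game has a uniform value, by the theorem of Aumann and Maschler. Yet for small $\epsilon$ no pair of strategies is an $\epsilon$-equilibrium of all the finite games with payoffs $\gamma_T$ and large $T$. The stage weights of these finite games are non-increasing and uniformly close to one another. So under imperfect monitoring a uniform value does not ensure the robustness to weights studied by Neyman (2026).

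\section{Examples and an application}

Let $I=J=\{0,1\}$, and let both players observe only the product $ij$ of their moves. Player One is not blind, since by playing $1$ she sees $j$. The monitoring is not transparent, since after playing $0$ she does not know whether Player Two has identified her move. We have $\zeta=0$ and $\zeta'=1$. Take $\alpha=1/4$ and multiply the matrices of Lemma 3 by $8$. They become
$$\begin{pmatrix}0&0\\0&8\end{pmatrix},\qquad\begin{pmatrix}0&-3\\0&-4\end{pmatrix},\qquad\begin{pmatrix}0&-2\\0&-4\end{pmatrix},\qquad\begin{pmatrix}0&-3\\0&-12\end{pmatrix}.$$
With two further states of small probability and a heavy first stage, they form a Neyman game with no $\epsilon$-equilibrium for small $\epsilon$.

Here Player One can send distinct non-revealing signals, as her two moves have different flags and the signals do not depend on the state. One may even give her additional moves which Player Two always identifies, whatever he does. Condition (C) still fails, and Theorem 3 still gives a counterexample. So the ability to send messages is not what decides existence.

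Next suppose that every pair of signals has positive probability after every pair of moves. Transparency then means that all inferences are equal to one vector $s$. Summing $q^2(d\,|\,i,j)$ over $d$ shows that $s$ is uniform, so Player Two is blind. Thus under full support all Neyman games have equilibria exactly when one of the players is blind. In particular, if both have at least two moves, the guarantee of an equilibrium is lost under an arbitrarily small full-support perturbation of perfect monitoring. The counterexample depends on the perturbation.

On the positive side, the monitoring is transparent if Player Two observes Player One's move, no matter what she observes. It is also transparent if she observes his move and his signal, no matter how noisy that signal is.

Our application concerns arbitrary private information on both sides, where only blindness remains as a guarantee.

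\head{Theorem 4.} Every composite game of Section 3 with monitoring $q$ has an equilibrium if and only if at least one player is blind. The same is true if the tree is restricted to a single move of Nature, that is, for undiscounted repeated games with incomplete information on both sides.

\head{Proof:} If a player is blind, apply Theorem 2, exchanging the roles of the players if necessary. If neither is blind, take the matrices of Lemma 3 with $\zeta=0$ and $\zeta'=1$. Let Nature choose uniformly among the seven pairs in $\{0,1,2,3\}\times\{\ell^*,\ell'\}$ other than $(0,\ell^*)$, and tell the first coordinate to Player One and the second to Player Two. By Lemma 3(ii) the maxmin of this zero-sum game is less than its minmax, so it has no equilibrium.\eop

We have assumed throughout that there are two players and that the signals do not depend on the state. With state-dependent signals, Player One may be blind in some states while the monitoring is transparent in others, and Player Two may not know which is the case. We do not know what should replace condition (C) in that setting.

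\section{References}

\begin{description}
\item Aumann, R. and Maschler, M. (1995), {\it Repeated Games with Incomplete Information}, with the collaboration of R. Stearns, M.I.T. Press.

\item Blackwell, D. (1956), An Analog of the Minimax Theorem for Vector Payoffs, {\it Pacific Journal of Mathematics} {\bf 6}, 1--8.

\item Hoffman, A. (1952), On Approximate Solutions of Systems of Linear Inequalities, {\it Journal of Research of the National Bureau of Standards} {\bf 49}, 263--265.

\item Kohlberg, E. (1975), Optimal Strategies in Repeated Games with Incomplete Information, {\it International Journal of Game Theory} {\bf 4}, 7--24.

\item Kuhn, H. (1953), Extensive Games and the Problem of Information, in {\it Contributions to the Theory of Games II}, Princeton University Press, 193--216.

\item Manelli, A. (1996), Cheap Talk and Sequential Equilibria in Signaling Games, {\it Econometrica} {\bf 64}, 917--942.

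\item Mertens, J.-F., Sorin, S. and Zamir, S. (2015), {\it Repeated Games}, Cambridge University Press.

\item Mertens, J.-F. and Zamir, S. (1980), Minmax and Maxmin of Repeated Games with Incomplete Information, {\it International Journal of Game Theory} {\bf 9}, 201--215.

\item Nash, J. (1950), Equilibrium Points in $n$-Person Games, {\it Proceedings of the National Academy of Sciences} {\bf 36}, 48--49.

\item Neyman, A. (2026), Robust Optimization in Stochastic Games, arXiv:2611.01151.

\item Perchet, V. (2011), Approachability of Convex Sets in Games with Partial Monitoring, {\it Journal of Optimization Theory and Applications} {\bf 149}, 665--677.

\item Radner, R. (1985), Repeated Principal-Agent Games with Discounting, {\it Econometrica} {\bf 53}, 1173--1198.

\item Renault, J. (2000), On Two-Player Repeated Games with Lack of Information on One Side and State-Independent Signalling, {\it Mathematics of Operations Research} {\bf 25}, 552--572.

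\item Simon, R., Spie\.z, S. and Toru\'nczyk, H. (1995), The Existence of Equilibria in Certain Games, Separation for Families of Convex Functions and a Theorem of Borsuk-Ulam Type, {\it Israel Journal of Mathematics} {\bf 92}, 1--21.

\item Simon, R., Spie\.z, S. and Toru\'nczyk, H. (2002), Equilibrium Existence and Topology in Some Repeated Games with Incomplete Information, {\it Transactions of the American Mathematical Society} {\bf 354}, 5005--5026.

\item Simon, R., Spie\.z, S. and Toru\'nczyk, H. (2018), Games of Incomplete Information and Myopic Equilibria, arXiv:1801.02444.

\item Simon, R., Spie\.z, S. and Toru\'nczyk, H. (2020), Myopic Equilibria, the Spanning Property, and Subgame Bundles, arXiv:2007.12876.

\item Sorin, S. (1983), Some Results on the Existence of Nash Equilibria for Non-Zero Sum Games with Incomplete Information, {\it International Journal of Game Theory} {\bf 12}, 193--205.

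\item Sorin, S. and Zamir, S. (1985), A 2-Person Game with Lack of Information on $1\frac12$ Sides, {\it Mathematics of Operations Research} {\bf 10}, 17--23.
\end{description}

\end{document}
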